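# How Many Parameters Is a Stopping Time Worth? Asymptotic Theory of Cross-Validation for On-Line and Momentum Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The asymptotic theory of early stopping is extended to trajectories that are not straight lines. For a realizable network with $m$ parameters, optimal stopping along a ray is known to save half a parameter. We show that for averaged on-line learning it saves exactly two, whatever the architecture, and that the remaining error has a chi-square law with $m-2$ degrees of freedom. Without averaging it saves all $m$, and cross-validation stopping then forgets the training set. With momentum $\beta$ near one and a spread spectrum it saves about $2\log(1/(1-\beta))$, which is asymptotically the most that the convergence rate allows. A single identity converts the saving $d$ into the error of cross-validation stopping, and gives the optimal ratio $\sqrt d:\sqrt{m-d}$ of validation to training examples. Finally, the mean of many stopped on-line runs approaches full efficiency when the validation fraction is $2/m$.**

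***Index Terms*—Asymptotic analysis, Brownian motion, cross-validation, early stopping, momentum, on-line learning.**

## I. Introduction

A NETWORK trained with early stopping learns from two sets of examples. The training set produces a trajectory of weights, and the validation set selects one point on it. Since only one number is selected, one expects the validation set to do very little fitting.

Amari *et al.* [1] made this precise for $t$ examples, of which a fraction $r$ is used for training and $r'=1-r$ for validation. They described the end of the trajectory as a ray entering the maximum likelihood estimator (m.l.e.). Their excess generalization errors, for the best possible stopping time and for cross-validation stopping, can be written as

$$\frac{m-d}{2t}\qquad\text{and}\qquad \frac1{2t}\left(\frac{m-d}{r}+\frac{d}{r'}\right)\tag{1}$$

with $d=1/2$. It is as if half a parameter were handed from the training set to the validation set. This leads to their rule $r'\simeq1/\sqrt{2m}$. Guyon [2] and Kearns [3] studied the split by means of upper bounds, and Wang *et al.* [4] treated deterministic stopping times.

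Later work has concentrated on least squares. Kneip [5] and Bellec and Yang [6] bounded the cost of tuning ordered linear smoothers, whose trajectories are monotone in each eigendirection. Tibshirani and Rosset [7] studied the degrees of freedom spent on tuning by an unbiased risk estimate. Patil *et al.* [8] proved the consistency of leave-one-out cross-validation along gradient descent in high dimensions. Wang *et al.* [9] compared stopped momentum flow with ridge regression, and Jahn *et al.* [10] obtained minimax rates for stopped stochastic gradient descent. These results do not determine the constants in (1) for a trajectory that spirals or fluctuates.

We therefore ask how many parameters the stopping time is worth under other learning rules, and whether one number $d$ still governs both expressions in (1). For a convex cone the second question is settled by the Pythagorean theorem, and $d$ is the statistical dimension of the cone [11]. A spiral or a random path has no such right angle.

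After stating the model (Section II), we determine the asymptotic shapes of on-line and momentum trajectories (Section III). We calculate their gains under optimal stopping (Section IV). We then show that the Pythagorean relation is restored on averaging over scales, for every shape. This yields (1) and the optimal split (Section V). The cost of validation can be removed by combining several runs (Section VI).

The on-line analysis builds on the averaging method of Ruppert and of Polyak and Juditsky [12], its functional central limit theorem [13], and the escape argument of Dvoretzky and Erdős [14]. Here the training set grows and the whole trajectory matters, so we prove the version we need in Appendix A.

## II. Networks and Learning Rules

A network is a conditional distribution $p(y|x;w)$ with $w\in\mathbb R^m$. The loss on the $i$th example is $l_i(w)=-\log p(y_i|x_i;w)$, and the generalization error is $R(w)=E[l_i(w)]$. Our assumptions are these.

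1) The examples are i.i.d. from a teacher $w_0$ in the interior of a compact convex set $W$.
2) The derivatives of $l_i$ of orders one to three are continuous and bounded on $W$, uniformly in the example.
3) The Hessian of $R$ is positive definite on $W$.

Put $H_0=R(w_0)$. The Fisher information $G=\nabla^2R(w_0)$ is also the covariance of $\nabla l_i(w_0)$. Its eigenvalues are denoted by $\lambda_i$. The assumptions hold for the softmax networks of [1] when the inputs are bounded, $G$ is nonsingular, and $W$ is a sufficiently small fixed ball around $w_0$.

We use $N=rt$ examples for training and $r't$ for validation, rounding sample sizes down. Let $R_{\rm train}$ and $R_{\rm cv}$ be the two empirical risks, and let $\hat w$ and $\tilde w$ minimize them on $W$.

Let $\Pi$ be the projection onto $W$. *On-line learning* is

$$w(n+1)=\Pi[w(n)-\varepsilon_n\nabla l_{i_n}(w(n))],\qquad \varepsilon_n=\varepsilon n^{-\alpha},\tag{2}$$

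where $\varepsilon>0$, $1/2<\alpha<1$, and the $i_n$ are drawn independently and uniformly from the training set. *Averaged on-line learning* reports instead

$$\bar w(n)=\frac1n\sum_{k=1}^n w(k).\tag{3}$$

*Batch learning with momentum* is

$$w(n+1)=\Pi[w(n)-\varepsilon\nabla R_{\rm train}(w(n))+\beta\{w(n)-w(n-1)\}],\tag{4}$$

where $w(-1)=w(0)$, $0\le\beta<1$, and $0<\varepsilon\lambda_i<2(1+\beta)$. Each rule starts from a fixed point of $W$.

Let $\Gamma$ be the closure of the set of reported weights with $n\ge n_t$, together with $\hat w$. Here $n_t\to\infty$ sufficiently slowly; for (2) and (3) it is enough that $n_t=o(t)$. This excludes the accident that one of the first steps lands exactly on the teacher. The *virtual optimal* point $w_{\rm opt}$ minimizes $R$ on $\Gamma$. The *cross-validated* point $w^*$ minimizes $R_{\rm cv}$ on $\Gamma$. We write $\langle\ \rangle$ for the average over the examples and the draws $i_n$, and $K$ for constants that may change from line to line.

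We use three standard consequences of the assumptions (cf. [15, Chs. 5 and 19]).

First, there is $\mu>0$ such that, outside an event of exponentially small probability, both empirical Hessians exceed $\mu I$ on $W$ and both minimizers stay a fixed distance from its boundary. This follows from Hoeffding's inequality on a finite net.

Second,

$$\delta_t=|\hat w-w_0|+\sup_W|\nabla(R_{\rm train}-R)|+\sup_W\|\nabla^2(R_{\rm train}-R)\|=O_p(t^{-1/2}).\tag{5}$$

Third, the independent vectors

$$X=\sqrt t\,G^{1/2}(\hat w-w_0),\qquad X'=\sqrt t\,G^{1/2}(\tilde w-w_0)\tag{6}$$

have bounded fourth moments. They are asymptotically centered normal with covariances $I/r$ and $I/r'$.

## III. Asymptotic Shape of Learning Trajectories

We magnify the trajectory to the scale of the estimation error:

$$S_N=\sqrt N\,G^{1/2}(\Gamma-\hat w).$$

Closed sets containing the origin are said to converge when their distance functions converge pointwise. With this convergence they form a compact metrizable space [16, Ch. 4].

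*Definition:* Let $C$ be a possibly random closed set containing the origin. A learning rule has *shape* $C$ if, along every sequence $N\to\infty$ for which $\sqrt N\,C$ converges in law, the conditional law of $S_N$ given the training set converges in probability to the same limit.

The ray of [1] corresponds to a half-line. On-line learning is quite different.

*Lemma 1:* For $m\ge3$, the shape of averaged on-line learning is the trace $\{B(\tau):\tau\ge0\}$ of a standard Brownian motion in $\mathbb R^m$ started at the origin. For $m\le2$ it is $\mathbb R^m$. Without averaging, the shape of on-line learning is $\mathbb R^m$ for every $m$.

The proof is in Appendix A. The Brownian motion is isotropic for every $G$, although the learning rule makes no use of $G$.

For batch learning, let $w^\circ(n)$ be the trajectory of (4) with $R$ in place of $R_{\rm train}$. We assume that it converges to $w_0$, and put $p(n)=G^{1/2}(w^\circ(n)-w_0)$.

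*Lemma 2:* The shape of (4) is $C=\{0\}\cup\{p(n):n\ge0\}$. If $(1-\sqrt\beta)^2<\varepsilon\lambda_i<(1+\sqrt\beta)^2$ for all $i$, then in an eigenbasis of $G$,

$$p_i(n)=e^{-\gamma n}c_i\cos(n\omega_i+\phi_i)+O(e^{-2\gamma n})\tag{7}$$

for some $c_i\ge0$ and $\phi_i$. Here $e^{-\gamma}=\sqrt\beta$, and $\omega_i\in(0,\pi)$ is given by $\cos\omega_i=(1+\beta-\varepsilon\lambda_i)/(2\sqrt\beta)$.

The proof is in Appendix B. When some $c_i$ is nonzero, we call (7) a *spiral* with weights $\nu_i=c_i^2/\sum_jc_j^2$. All its modes decay at the same rate, so no single direction takes over.

## IV. Gain by Virtual Optimal Stopping

Let $Z$ and $V$ be standard normal vectors, with $Z,V,C$ independent. Let $P_s$ be the point of $e^sC$ nearest to $Z$.

This point is almost surely unique. Indeed, for a closed set $S$, the function $|z|^2-\operatorname{dist}^2(z,S)=\max_{p\in S}(2z\cdot p-|p|^2)$ is convex, hence differentiable almost everywhere, and twice any nearest point is a subgradient. Since $0\in C$, we also have $|P_s|\le2|Z|$.

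*Lemma 3:* Suppose that the rule has shape $C$.

1) For $r=1$, the variable $2t\{R(w_{\rm opt})-H_0\}$ has asymptotically the same law and mean as $|Z-P_s|^2$, where $s=\frac12\log t$.
2) For fixed $0<r<1$, the variable $2t\{R(w^*)-H_0\}$ has asymptotically the same law and mean as

$$|V+\sigma(P_s-r'Z)|^2,\qquad \sigma^2=\frac1{rr'},\quad s=\tfrac12\log(rr't).\tag{8}$$

*Proof:* By compactness, it suffices to consider sequences along which $\sqrt N\,C$ converges in law to some $S$. Then $(X,X',S_N)$ converges jointly, with independent components. In the limit put

$$\sigma Z=X'-X,\qquad V=rX+r'X'.$$

These $Z$ and $V$ are independent standard normal vectors, and $X=V-r'\sigma Z$.

Outside an event of exponentially small probability, strong convexity and $R_{\rm cv}(w^*)\le R_{\rm cv}(\hat w)$ give $|w^*-\tilde w|\le K|\hat w-\tilde w|$. Hence $t|w^*-w_0|^2$ is uniformly integrable. On neighborhoods of $w_0$ of size $O(t^{-1/2})$ we have, uniformly,

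$$2t\{R_{\rm cv}(w)-R_{\rm cv}(\tilde w)\}=t|G^{1/2}(w-\tilde w)|^2+o_p(1).$$

Thus $\sqrt t\,G^{1/2}(w^*-\hat w)$ minimizes the squared distance from $X'-X$ over $S_N/\sqrt r$, up to $o_p(1)$. By uniqueness it converges, jointly with the other variables, to $\sigma P$. Here $P$ is the point of $\sqrt{r'}S$ nearest to $Z$.

The sets $e^sC=\sqrt{r'N}\,C$ also converge to $\sqrt{r'}S$, so $(Z,P_s)$ converges in law to $(Z,P)$. Expanding $R$ at $w_0$ proves 2). The same argument with $R,w_0$ in place of $R_{\rm cv},\tilde w$, and with $Z=-X$, proves 1). ■

The number of parameters saved by optimal stopping is therefore

$$f(s)=m-E|Z-P_s|^2=E\max_{p\in e^sC}(2Z\cdot p-|p|^2),\qquad 0\le f\le m.\tag{9}$$

If the law of $C$ is invariant under scaling, $f$ is constant. In general we define the *stopping dimension* as its mean value,

$$d=\lim_{U\to\infty}\frac1U\int_0^Uf(s)\,ds.\tag{10}$$

If this limit does not exist, $d$ denotes any limit point. All bounds below hold for every such choice.

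*Theorem 1:* For averaged on-line learning with $m\ge3$ and $r=1$, the variable $2t\{R(w_{\rm opt})-H_0\}$ converges in law to $\chi^2_{m-2}$, and

$$\langle R(w_{\rm opt})\rangle=H_0+\frac{m-2}{2t}+o(t^{-1}).\tag{11}$$

Thus $f\equiv d=2$. If $m\le2$, or if the weights are not averaged, then $f\equiv d=m$.

*Proof:* For $0<a<1$, Brownian motion from the origin hits the ball with center $z$ and radius $a|z|$ with probability $a^{m-2}$ [17, Ch. 3]. Hence $|Z-P_s|^2/|Z|^2$ is independent of $Z$ and has the beta law with parameters $((m-2)/2,1)$. The product of this variable and an independent $\chi^2_m$ variable is $\chi^2_{m-2}$. In the remaining cases $P_s=Z$. Lemmas 1 and 3 complete the proof. ■

The remaining error has the same law as if two coordinates of the teacher had been revealed. The gain is four times that of a ray, and it does not depend on $G$, $\varepsilon$ or $\alpha$.

For batch learning, the stopping dimension is limited by the speed of convergence. Momentum reaches this limit.

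*Theorem 2:*

1) If $C$ consists of the origin and any sequence $p(n)=O(e^{-\gamma n})$, with $0<\gamma<1$, then

$$d\le2\log\frac1\gamma+\frac1{\log(1/\gamma)}.\tag{12}$$

2) Consider a sequence of spirals, each with distinct frequencies, such that $\gamma\to0$ and $\sum_i\nu_i^2=o(\gamma)$. Suppose that for some positive integers $L=\gamma^{-o(1)}$,

$$\max_{L\le k\le1/\gamma}\Big|\sum_i\nu_i\cos k\omega_i\Big|\to0.\tag{13}$$

Then

$$d=(2+o(1))\log\frac1{1-\beta}.\tag{14}$$

3) Consider a sequence of spirals with $m$ fixed and $\gamma\to0$. Suppose that the weights have positive limits, and that the frequencies have limits which, together with $2\pi$, are rationally independent. Then $d\to m$.

The proof is in Appendix C. The conditions of 2) say that the motion is spread over many frequencies. They hold, for example, for equal weights and equally spaced frequencies in a fixed interval when $m(1-\beta)\to\infty$. In that case the sum in (13) is $O(1/k+k/m)$.

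## V. Stopping by Cross-Validation

For a ray, $Z-P_s$ is orthogonal to $P_s$. This is why the stopping points in [1] lie on a sphere. For other shapes the orthogonality fails, but its average defect is a derivative.

*Lemma 4:* For every shape, $f$ is differentiable and $f'(s)=2E[(Z-P_s)\cdot P_s]$. Consequently,

$$E|P_s|^2=f(s)-f'(s),\qquad E[Z\cdot P_s]=f(s)-\tfrac12f'(s).\tag{15}$$

*Proof:* Fix $Z$ and $C$, and put

$$F(u)=\max_{p\in C}\,(2e^uZ\cdot p-e^{2u}|p|^2).$$

For $|u-s|\le1$, the maximum may be restricted to $|p|\le2e^{1-s}|Z|$. Hence $F$ has Lipschitz constant at most $K|Z|^2$ on this interval.

Almost surely the maximizer at $s$ is unique, and the maximizers at $u$ then converge to it as $u\to s$. Evaluating the objective at these two maximizers bounds the difference quotient from both sides. This gives $F'(s)=2Z\cdot P_s-2|P_s|^2$. Dominated convergence gives the formula for $f'$. Combining it with $f=E[2Z\cdot P_s-|P_s|^2]$ proves (15). ■

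*Theorem 3:* For any learning rule that has a shape, and any fixed $0<r<1$,

$$2t\{\langle R(w^*)\rangle-H_0\}=\frac{m-f(s)}r+\frac{f(s)-f'(s)}{r'}+o(1),\qquad s=\tfrac12\log(rr't).\tag{16}$$

If the shape is scale invariant in law, the left side converges to

$$\frac{m-d}r+\frac d{r'}.\tag{17}$$

For an arbitrary shape, its logarithmic average $(\log T)^{-1}\int_1^T(\cdot)\,dt/t$ converges to (17). If $d$ is only a limit point in (10), this holds along the corresponding sequence $T=e^{2U}$.

*Proof:* By (15), the mean of (8) is

$$m+\frac{E|P_s|^2-2r'E[Z\cdot P_s]+r'^2m}{rr'}=\frac mr+\frac{(r-r')f-rf'}{rr'},$$

which is (16). Under scale invariance, $f=d$ and $f'=0$. In general, a logarithmic average over $t$ is an ordinary average over $s$. The average of $f'$ tends to zero because $0\le f\le m$. ■

Thus the learning curve under optimal stopping determines the learning curve under cross-validation. Minimizing (17) gives the split.

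*Corollary 1:* For $0<d<m$, the minimum of (17) is $m+2\sqrt{d(m-d)}$, attained at

$$r'_{\rm opt}=\frac{\sqrt d}{\sqrt d+\sqrt{m-d}}.\tag{18}$$

In particular, for averaged on-line learning with $m\ge3$,

$$r'_{\rm opt}=\frac1{1+\sqrt{m/2-1}},\qquad \langle R(w^*)\rangle=H_0+\frac{m+\sqrt{8(m-2)}}{2t}+o(t^{-1}).\tag{19}$$

Putting $d=1/2$ recovers Theorems 2 and 3 of [1]. For large $m$, the fraction in (19) is about $\sqrt{2/m}$, twice their value. At $m=100$, a ray calls for 6.6% validation examples and has error coefficient 114.1. Averaged on-line learning calls for 12.5% and has coefficient 128. The m.l.e. from all the examples has coefficient 100.

Without averaging, $P_s=Z$, and the proof of Lemma 3 gives

$$w^*=\tilde w+o_p(t^{-1/2}).\tag{20}$$

To first order, the selected network is the m.l.e. of the *validation* set. The training examples only drive a random search, and the excess error is $m/(2r't)$ to first order.

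## VI. Combining Several Stopped Networks

By (8), cross-validation stopping never improves on the coefficient $m$ of the full m.l.e. We now show that it can come arbitrarily close at a fixed split.

Run averaged on-line learning $J$ times on the same training set, with independent draws $i_n$. Stop every run with the same validation set, and let $w^*_J$ be the mean of the $J$ selected weight vectors. Maillard *et al.* [18] studied the averaging of hold-out selections over different splits. Here there is only one split, and no validation example ever enters a gradient.

*Theorem 4:* For $m\ge3$ and fixed $J$,

$$2t\{\langle R(w_J^*)\rangle-H_0\}\to m+\frac{(mr'-2)^2+2(m-2)/J}{m\,r\,r'}.\tag{21}$$

As $J\to\infty$, this tends to $m$ if and only if $r'=2/m$. For that split it equals $m(1+1/J)$.

*Proof:* The runs are independent given the training set, so the proof of Lemma 3 applies to them jointly. It gives (8) with $P_s$ replaced by the mean of $P^1,\dots,P^J$. These are the points nearest to $Z$ on $J$ independent Brownian traces, and they are i.i.d. given $Z$.

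Rotation invariance shows that $E[P^1|Z]=\psi(|Z|)Z$ for a scalar function $\psi$. Scale invariance shows that $\psi$ is constant. By (15) and Theorem 1, $E[Z\cdot P^1]=E|P^1|^2=2$. Hence $\psi=2/m$ and $E|P^1-\psi Z|^2=2-4/m$. Therefore

$$E\Big|\frac1J\sum_jP^j-r'Z\Big|^2=m\Big(\frac2m-r'\Big)^2+\frac{2-4/m}{J}.$$

Multiplying by $\sigma^2$ and adding $m$ gives (21). ■

On average, stopping moves the network a fraction $2/m$ of the way from $\hat w$ to $\tilde w$. When the validation set holds that same fraction of the examples, this is the weight it has in the full m.l.e.

## VII. Concluding Remarks

The number of parameters that a stopping time is worth depends on the learning rule. It is $1/2$ for a ray, $2$ for averaged on-line learning, and $m$ for on-line learning without averaging. For momentum with a spread spectrum it is asymptotically $2\log(1/(1-\beta))$. In each case the same number gives the gain of optimal stopping, the cost of cross-validation and the best split. For spirals these statements refer to logarithmic averages over the sample size, while (16) gives the error at each large $t$.

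The limit $t\to\infty$ is always taken first, with the network and the learning constants fixed, and we have not estimated the speed of convergence. In particular, (20) requires the trajectory to fill an $m$-dimensional neighborhood, and should not be expected at practical sample sizes when $m$ is large. Learning is confined to a region where the true risk is convex, and the best validation point on the whole trajectory is selected. Rules that stop at the first rise of the validation error need a separate analysis.

## Appendix A
## Proof of Lemma 1

We condition on the training set. By passing to subsequences, it suffices to treat training sets along which $\hat w\to w_0$, the empirical Hessian exceeds $\mu I$ on $W$, and both $H=\nabla^2R_{\rm train}(\hat w)$ and the empirical covariance of $\nabla l_i(\hat w)$ tend to $G$. All constants are uniform for large $N$. Put

$$e_n=w(n)-\hat w,\quad g_n=\nabla l_{i_n}(w(n)),\quad \xi_n=\nabla l_{i_n}(\hat w),\quad M_n=\sum_{k\le n}\xi_k.$$

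The $\xi_n$ are bounded, centered and i.i.d. Let $E_n$ denote expectation given $i_1,\dots,i_{n-1}$.

*1) Moments.* We have

$$|e_{n+1}|^2\le|e_n|^2-2\varepsilon_ne_n\cdot g_n+K\varepsilon_n^2,\qquad E_n[e_n\cdot g_n]\ge\mu|e_n|^2.$$

Since $\varepsilon_n/\varepsilon_{n+1}=1+o(\varepsilon_n)$, induction gives $E|e_n|^2\le K\varepsilon_n$. Squaring the first inequality gives

$$E_n|e_{n+1}|^4\le(1-4\mu\varepsilon_n)|e_n|^4+K(\varepsilon_n^2|e_n|^2+\varepsilon_n^4).$$

Thus $Y_n=|e_n|^4/\varepsilon_n^4$ satisfies $E_nY_{n+1}\le Y_n+K(1+|e_n|^2/\varepsilon_n^2)$. Stopping when $Y$ first exceeds $x$ shows that $\Pr(\max_{k\le n}Y_k>x)\le Kn^{1+\alpha}/x$. Integration gives

$$E\max_{k\le n}|e_k|/\varepsilon_k\le Kn^{(1+\alpha)/4}.\tag{A.1}$$

*2) Linearization.* Write

$$e_{n+1}=e_n-\varepsilon_n(He_n+\xi_n+a_n+b_n).\tag{A.2}$$

Here $a_n=g_n-\xi_n-\nabla R_{\rm train}(w(n))$ is a martingale difference with $|a_n|\le K|e_n|$. The term $b_n$ contains the Taylor remainder and the projection. The projection moves the iterate by at most $K\varepsilon_n$, and acts only if $|e_n|+K\varepsilon_n\ge\operatorname{dist}(\hat w,\partial W)$. Hence $|b_n|\le K(|e_n|^2+\varepsilon_n^2)$.

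Dividing (A.2) by $\varepsilon_n$ and summing, we obtain

$$nH(\bar w(n)-\hat w)=-M_n+\rho_n,\qquad \rho_n=\sum_{k\le n}\Big(\frac{e_k-e_{k+1}}{\varepsilon_k}-a_k-b_k\Big).\tag{A.3}$$

Summation by parts, (A.1), and Doob's inequality for $\sum a_k$ give, for some $0<\eta<1/4$,

$$E\max_{k\le n}|\rho_k|\le K\big(n^{(1+\alpha)/4}+n^{\alpha/2}+n^{(1-\alpha)/2}+n^{1-\alpha}\big)\le Kn^{1/2-2\eta}.\tag{A.4}$$

*3) Middle and late iterations.* Fix $0<\delta<1$. By (A.3), (A.4) and Donsker's theorem for bounded triangular arrays, the process

$$\sqrt N\,G^{1/2}(\bar w(\lfloor N\tau\rfloor)-\hat w),\qquad \delta\le\tau\le1/\delta,$$

converges in law, in the uniform norm, to $B_1(\tau)/\tau$, where $B_1$ is a standard Brownian motion. By time inversion, $B_1(\tau)/\tau=B(1/\tau)$ for another standard Brownian motion $B$. This part of $S_N$ therefore converges to $B([\delta,1/\delta])$.

Also, $E\max_{k\le n}k|\bar w(k)-\hat w|\le K\sqrt n$. Summing over dyadic blocks gives

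$$E\sup_{n\ge N/\delta}\sqrt N\,|\bar w(n)-\hat w|\le K\sqrt\delta.\tag{A.5}$$

For $m\le2$, the Brownian trace is almost surely dense [17, Ch. 3]. Letting $\delta\to0$ then proves that $S_N$ converges to $\mathbb R^m$.

*4) Early iterations.* Let $m\ge3$. We claim that for $a\ge1$,

$$\Pr\Big(\min_{n\le k\le2n}|M_k|\le a\Big)\le Ka/\sqrt n.\tag{A.6}$$

We may suppose that $a\le\sqrt n$. The characteristic function of $\xi_1$ satisfies $|\varphi(\theta)|\le e^{-c|\theta|^2}$ on a fixed neighborhood of zero. Esseen's concentration inequality [19, Sec. 7.3] states that

$$\Pr(|M_k|\le a)\le Ka^m\int_{|\theta|\le1/a}|\varphi(\theta)|^k\,d\theta.$$

It gives $\Pr(|M_k|\le a)\le K(a/\sqrt k)^m$ for $a$ above a fixed constant, and then for all $a\ge1$ by monotonicity.

Suppose that the walk visits the ball of radius $a$ during $[n,2n]$. At each of the $\lfloor a^2\rfloor+1$ times starting from its first such visit, it lies in the ball of radius $Ka$ with conditional probability at least $1/2$, by Chebyshev's inequality. The expected number of visits to this larger ball during $[n,3n]$ is at most $Kn(a/\sqrt n)^m$. Thus the probability in (A.6) is at most $K(a/\sqrt n)^{m-2}$, which proves the claim.

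Now fix $A>0$, and suppose that $\sqrt N|\bar w(k)-\hat w|\le A$ for some $k\in[n,2n]$. By (A.3), either $\max_{k\le2n}|\rho_k|>n^{1/2-\eta}$, or

$$\min_{n\le k\le 2n}|M_k|\le KAn/\sqrt N+n^{1/2-\eta}.$$

By (A.4) and (A.6), the probability is at most $K(A\sqrt{n/N}+n^{-\eta})$. Summing over dyadic blocks gives

$$\Pr\Big(\min_{n_t\le k\le\delta N}\sqrt N|\bar w(k)-\hat w|\le A\Big)\le K(A\sqrt\delta+n_t^{-\eta}).\tag{A.7}$$

Let $N\to\infty$ and then $\delta\to0$. By (A.5) the late part of $S_N$ shrinks to the origin, and by (A.7) the early part leaves every bounded set. The same is true of $B([0,\delta])$ and $B([1/\delta,\infty))$, by continuity and transience. Together with step 3, this proves convergence to the Brownian trace.

*5) Unaveraged weights.* Put $n_0=\lceil(\varepsilon N)^{1/\alpha}\rceil$, so that $n_0/N\to\infty$. For fixed $T$, we have $N\varepsilon_n\to1$ uniformly on $n_0\le n\le n_0+TN$.

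The process $v_N(\tau)=\sqrt N e_{n_0+\lfloor N\tau\rfloor}$ has bounded second moments. By (A.2) and step 1, uniformly on $[0,T]$,

$$v_N(\tau)=v_N(0)-\int_0^\tau Gv_N(u)\,du-\frac1{\sqrt N}\sum_{k=n_0}^{n_0+\lfloor N\tau\rfloor-1}\xi_k+o_p(1).$$

Take any subsequence on which $v_N(0)$ converges in law. Along it, $v_N$ converges on every bounded interval to a solution of $dv=-Gv\,d\tau+G^{1/2}dB$. This Ornstein–Uhlenbeck process is nondegenerate and recurrent, so its trace is almost surely dense. Hence $S_N$ meets any given open ball with probability tending to one, that is, it converges to $\mathbb R^m$. ■

## Appendix B
## Proof of Lemma 2

Use the states

$$v_n=(w(n)-\hat w,\ w(n-1)-\hat w),\qquad v_n^\circ=(w^\circ(n)-w_0,\ w^\circ(n-1)-w_0).$$

The population update has derivative $Q$ at zero. Its eigenvalues are the roots of $z^2-(1+\beta-\varepsilon\lambda_i)z+\beta$, which lie inside the unit circle. In a suitable norm, the update is therefore a contraction with factor $q<1$ on a small ball. With probability tending to one, the projection is inactive on that ball for both updates.

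By (5), for small $e$,

$$|\nabla R_{\rm train}(\hat w+e)-\nabla R(w_0+e)|\le K\delta_t|e|.$$

After a fixed number of steps, $v_n^\circ$ stays in the ball of half the radius. At that time $\Delta_n=\|v_n-v_n^\circ\|\le K\delta_t$, by Lipschitz continuity. Afterward,

$$\Delta_{n+1}\le(q+K\delta_t)\Delta_n+K\delta_t\|v_n^\circ\|.$$

For small $\delta_t$, induction keeps $v_n$ in the ball and gives $\Delta_n\le K\delta_tq_1^n$ with $q_1<1$. Hence $\sqrt N\sup_{n\ge n_t}\Delta_n\to0$ in probability.

Let $n_t$ grow so slowly that every nonzero $p(n)$ with $n<n_t$ has length at least $t^{-1/4}$. After magnification these points leave every bounded set. This proves the first assertion.

Under the additional condition, $Q$ is diagonalizable with eigenvalues $e^{-\gamma\pm\mathrm i\omega_i}$. Choose a norm in which $e^\gamma Q$ is an isometry. From $v_{n+1}^\circ=Qv_n^\circ+O(\|v_n^\circ\|^2)$ we get

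$$\|v_{n+1}^\circ\|\le e^{-\gamma}\|v_n^\circ\|(1+K\|v_n^\circ\|).$$

Since $\sum\|v_n^\circ\|<\infty$, it follows that $v_n^\circ=O(e^{-\gamma n})$. The increments of $Q^{-n}v_n^\circ$ are then $O(e^{-\gamma n})$. So this sequence has a limit $v_*$, and $v_n^\circ=Q^nv_*+O(e^{-2\gamma n})$. This is (7). ■

## Appendix C
## Proof of Theorem 2

*Part 1.* We adapt the sphere-covering argument of rate-distortion theory. Let $v$ be uniform on the unit sphere, and put $h(s)=1-E\operatorname{dist}^2(v,e^sC)\in[0,1]$. Then

$$f(s)=E[|Z|^2h(s-\log|Z|)].$$

Hence the averages of $f$ and $mh$ over $[0,U]$ differ by $O(1/U)$.

Let $e$ be a unit vector and $A_m$ the area of the unit sphere. For $p\ne0$ and $0<a<1$,

$$\int_{-\infty}^\infty\Pr(|v-e^sp|<a)\,ds=\frac1{A_m}\int_{|x-e|<a}\frac{dx}{|x|^m}=\int_0^a\frac{u^{m-1}}{1-u^2}\,du\le\frac{a^m}{m(1-a^2)}.\tag{C.1}$$

The second equality uses $E|e+uv|^{-m}=1/(1-u^2)$, which is the normalization of the Poisson kernel. For $a^2=1-y/m$, the last expression in (C.1) is at most $e^{-y/2}/y$.

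Put $y_0=2\log(1/\gamma)$. Since $d\le m$, we may assume that $y_0<m$. By the union bound,

$$mh(s)\le y_0+\int_{y_0}^m\sum_n\Pr\big(|v-e^sp(n)|^2<1-y/m\big)\,dy.$$

For $s\le U$, only points with $|p(n)|\ge(1-\sqrt{1-y_0/m})e^{-U}$ contribute. There are at most $U/\gamma+O(1)$ of them. Averaging over $s$ and using (C.1), we obtain

$$d\le y_0+\frac1\gamma\int_{y_0}^\infty\frac{e^{-y/2}}y\,dy\le y_0+\frac2{y_0},$$

which is (12).

*Part 2.* Scaling $C$ does not change $d$, so we take $\sum c_i^2=2$. Let $q(n)$ have coordinates $c_i\cos(n\omega_i+\phi_i)$. Then

$$q(n)\cdot q(n')=\sum_i\nu_i\cos((n-n')\omega_i)+\zeta(n+n'),\qquad \zeta(j)=\sum_i\nu_i\cos(j\omega_i+2\phi_i).\tag{C.2}$$

The frequencies are distinct and lie in $(0,\pi)$, so the mean of $\zeta(j)^2$ over the positive integers is $\frac12\sum\nu_i^2$.

Fix a small $\delta>0$, and put $M=\lfloor\delta/(\gamma L)\rfloor$ and $b=\sqrt{2\log M}$. Call $n$ *good* if $|\zeta(2n+jL)|\le\delta$ for all $0\le j\le2M-2$. By Chebyshev's inequality, the other integers have upper density at most $2M\delta^{-2}\sum\nu_i^2=o(1)$.

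For large $s$, choose $n$ with $e^{s-\gamma n}\in(be^{-\gamma},b]$. Each $n$ is chosen on an interval of $s$ of length $\gamma$. Put

$$x_j=e^sp(n+jL),\qquad 0\le j<M.$$

Suppose that $n$ is good. For small $\gamma$ and all sufficiently large $s$, (7), (13) and (C.2) give

$$|x_j|^2\le(1+K\delta)b^2,\qquad |x_j-x_k|^2\ge2(1-K\delta)b^2\quad(j\ne k),$$

with an absolute constant $K$.

The Sudakov–Fernique inequality [20, Sec. 7.2] states that, of two centered Gaussian families, the one with larger mean square increments has the larger expected maximum. Comparison with $M$ independent normal variables gives

$$E\max_jZ\cdot x_j\ge(1-K\delta-o(1))b^2.$$

By (9), $f(s)\ge(1-K\delta-o(1))b^2$ for these $s$, and $f\ge0$ elsewhere. Now $b^2\sim2\log(1/\gamma)$ and $\gamma\sim(1-\beta)/2$. Averaging over $s$, letting $\gamma\to0$, and then letting $\delta\to0$ proves the lower bound in (14). Part 1 gives the upper bound.

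*Part 3.* Keep the normalization $\sum c_i^2=2$, and fix $x\in\mathbb R^m$ and $\delta>0$. Choose $b>0$ such that $|x_i|\le bc_i$ for all $i$ and all spirals sufficiently far along the sequence. Then $x_i=bc_i\cos\theta_i$ for some angles $\theta_i$.

By Kronecker's theorem, there is $M$ such that the first $M$ multiples of the limiting frequency vector are $\delta$-dense in the torus. For nearby frequency vectors $\omega$, every $M$ consecutive points $n\omega+\phi$ are therefore $2\delta$-dense.

Start such a block at the $n$ with $e^{s-\gamma n}\in(be^{-\gamma},b]$. By (7),

$$\limsup_{s\to\infty}\operatorname{dist}(x,e^sC)\le Kb(\delta+M\gamma).$$

Since $\delta$ is arbitrary, the left side tends to zero along the sequence of spirals. As $\operatorname{dist}(Z,e^sC)\le|Z|$, Fatou's lemma and dominated convergence give $\liminf_{s\to\infty}f(s)\to m$. Hence $d\to m$. ■

## References

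[1] S. Amari, N. Murata, K.-R. Müller, M. Finke, and H. H. Yang, "Asymptotic statistical theory of overtraining and cross-validation," *IEEE Trans. Neural Networks*, vol. 8, pp. 985–996, 1997.

[2] I. Guyon, "A scaling law for the validation-set training-set ratio," preprint, 1996.

[3] M. Kearns, "A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split," in *Advances in Neural Information Processing Systems 8*, 1996.

[4] C. Wang, S. S. Venkatesh, and J. S. Judd, "Optimal stopping and effective machine complexity in learning," in *Advances in Neural Information Processing Systems 6*, 1994.

[5] A. Kneip, "Ordered linear smoothers," *Ann. Statist.*, vol. 22, pp. 835–866, 1994.

[6] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517.

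[7] R. J. Tibshirani and S. Rosset, "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?," arXiv:1612.09415.

[8] P. Patil, Y. Wu, and R. J. Tibshirani, "Failures and successes of cross-validation for early-stopped gradient descent," arXiv:2402.16793.

[9] L. Wang, Y. Zhou, and Z. Fu, "The implicit regularization of momentum gradient descent with early stopping," arXiv:2201.05405.

[10] T. Jahn, L. Pillaud-Vivien, and A. Schertzer, "Minimax-optimal early stopping for SGD via the discrepancy principle," arXiv:2609.11273.

[11] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inform. Inference*, vol. 3, pp. 224–294, 2014.

[12] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Contr. Optim.*, vol. 30, pp. 838–855, 1992.

[13] S. Lee, Y. Liao, M. H. Seo, and Y. Shin, "Fast and robust online inference with stochastic gradient descent via random scaling," in *Proc. AAAI Conf. Artificial Intelligence*, 2022.

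[14] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 353–367.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin: Springer-Verlag, 1998.

[17] P. Mörters and Y. Peres, *Brownian Motion*. Cambridge, U.K.: Cambridge Univ. Press, 2010.

[18] G. Maillard, S. Arlot, and M. Lerasle, "Aggregated hold-out," arXiv:1909.04890.

[19] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
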